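# Selection among linear density estimates for a bivariate measure with mass on unknown lines

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe $n$ points from a probability measure on the unit square made of a smooth density $f$, at most $q$ atoms, and arbitrary continuous densities on $q'$ unknown lines, where $q,q'\ge1$. Cross-validation estimates $f$ by choosing one member of a list of linear estimates fixed in advance. We determine the best error of any such scheme, when both the kernels and the selection rule are free. Suppose that $f$ has Hölder–Zygmund smoothness $\beta\ge2$ and that the list has $N$ members, with $N$ larger than a constant. Then the minimax mean integrated square error has exact order
$$n^{-\beta/(\beta+1)}+\big(nN^{2/q'}\big)^{-\beta/(\beta+2)}.$$
Thus a list of order $n^{q'/(2\beta+2)}$ is necessary and sufficient for the usual rate. No fixed power of $n$ suffices for every number of lines.

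## 1. Introduction

Sabre [11], [12] studies the estimation of $f$ from a sample of the bivariate measure
$$d\mu=f(x)\,dx+\sum_{m=1}^{q}a_m\delta_{\omega_m}+\sum_{k=1}^{q'}\varphi_k\,d\ell_k ,\tag{1}$$
where $d\ell_k$ is length measure on an unknown line $\ell_k$. In the agricultural example of [12], the lines come from the passage of tractors. The estimate used there is linear in the empirical measure and has a vector $H$ of five smoothing parameters. This vector is chosen by cross-validation from a set whose cardinality is at most a power of $n$. The optimality theorem of [12] compares the chosen estimate with the best one in that set, and the lines are omitted from its proof.

Comparisons of this kind are well understood for absolutely continuous measures: see Stone [14], Marron [7] and, for general kernels, Lerasle, Magalhães and Reynaud-Bouret [5]. Lower bounds for aggregation [9] concern the excess error over such a benchmark. We ask how good the benchmark itself can be under (1), if the list may contain any $N$ linear estimates.

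For smoothness $\beta\ge2$ and arbitrary continuous $\varphi_k$, we obtain the answer up to constants. When $\beta=2$ it is
$$n^{-2/3}+n^{-1/2}N^{-1/q'},$$
provided that $q,q'\ge1$ and $N$ exceeds a constant. The number of lines enters the exponent, while the number of atoms affects only the constants.

The closest statistical works known to us answer different questions. Saha and Ramdas [13] handle atoms by discarding repeated observations, a nonlinear operation which our selection rule borrows and extends to collinear observations. Liu and Gao [6] give minimax rates under contamination, and these rates do not tend to zero when the contamination has fixed mass. A single linear estimate is known to be suboptimal on certain Besov classes [3]. The idea of measuring a nonlinear method by the size of a library of linear ones is that of Temlyakov's widths [15]. We know of no earlier bound relating the size of the list to the risk in model (1).

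Two geometric ideas in the proofs are classical. One is the control of projections by the Riesz energy, as in Mattila [8]. The other is the use of rational approximation to find lines that miss a lattice of obstacles, as for the periodic Lorentz gas [1].

Section 2 defines the problem. Section 3 states the lower bound, and Section 4 constructs lists that attain it. The proofs are in Section 5. Section 6 applies the results to the estimate of [12].

## 2. Linear estimates of the density function

Let $D=[0,1]^2$. We write $\|\cdot\|$ for the norm of $L^2(D)$, $|F|$ for the area of a set $F$, and $s_Q$ for the side of a square $Q$.

Fix $\beta>0$ and $L\ge2$. The class $\mathcal F$ consists of the functions $0\le f\le L$ on $D$ which, on every axis-parallel square $Q\subset D$, are uniformly within $Ls_Q^\beta$ of a polynomial of degree at most $\lfloor\beta\rfloor$. This is a Hölder class for noninteger $\beta$ and a Zygmund class for integer $\beta$.

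Let $\mathcal M$ be the set of probability measures (1) on $D$ with $f\in\mathcal F$, $a_m\ge0$, and $\varphi_k\ge0$ continuous on $\ell_k\cap D$. No bound is imposed on the height of the $\varphi_k$. The observations $X_1,\dots,X_n$ are independent with law $\mu$.

A *linear estimate* has the form
$$\hat f(x)=\frac1n\sum_{i=1}^nK(x,X_i),$$
where $y\mapsto K(y):=K(\cdot,y)$ is any Borel map from $D$ to $L^2(D)$. The kernel may be signed and discontinuous, and it need not be of convolution type.

A *list* is a nonrandom family $(\hat f_H)_{H\in\Lambda}$ of linear estimates. It may depend on $n,\beta,L,q,q'$. A *selection rule* is a measurable function $\hat H$ of the sample with values in $\Lambda$. Put
$$\mathcal R(n,N)=\inf_{\operatorname{card}\Lambda\le N}\ \inf_{\hat H}\ \sup_{\mu\in\mathcal M}E_\mu\|\hat f_{\hat H}-f\|^2 .$$

The constants $c,C>0$ depend only on $\beta,L,q,q'$. The classical lower bound for smooth bivariate densities (see [4]) applies to all estimates, even when $\mu$ has no singular part. It gives
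$$\mathcal R(n,N)\ge c\,n^{-\beta/(\beta+1)}.\tag{2}$$

## 3. Lower bound for the integrated square error

The following bound holds even for an oracle that sees both the sample and $f$ before it selects.

**Theorem 3.1** *Let $\beta\ge2$ and $q,q'\ge1$, and fix $\omega\in D$. There are constants $c>0$ and $n_0$ with the following properties.*

- *i) Let $n\ge n_0$ and $1\le N\le n^{q'/(2\beta+2)}$. For every list of at most $N$ linear estimates, there is $\mu\in\mathcal M$, with no atom other than $\omega$, such that*
$$P_\mu\Big\{\min_{H\in\Lambda}\|\hat f_H-f\|^2\ge c\,\big(nN^{2/q'}\big)^{-\beta/(\beta+2)}\Big\}\ge\frac12 .\tag{3}$$
- *ii) Let such a list be given for every $n$, with $N=N_n\le n^{q'/(2\beta+2)}$. If the $\varphi_k$ are only required to be integrable, then one fixed measure $\mu$ with $f\in\mathcal F$ satisfies (3) for infinitely many $n$.*

The exponent has a simple interpretation. An error of order $h^\beta$ requires the kernel to use the data on an area of order at least $1/(nh^{2\beta})$ in a typical square of side $h$. However these areas are arranged, a random line avoids all of them with probability $O(\sqrt n\,h^{\beta+2})$. Some member of the list must avoid all $q'$ lines, which forces $N(\sqrt n\,h^{\beta+2})^{q'}\ge c$. The proof must also allow for kernels with cancellations and with a resolution that varies over $D$.

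## 4. Optimality theorem

**Theorem 4.1** *Let $\beta>0$, $q\ge0$ and $q'\ge1$. There is $N_0=N_0(\beta,q,q')$ such that, for all $n\ge1$ and $N\ge N_0$,*
$$\mathcal R(n,N)\le C\Big[n^{-\beta/(\beta+1)}+\big(nN^{2/q'}\big)^{-\beta/(\beta+2)}\Big].$$

The second term is at least as large as the first exactly when $N\le n^{q'/(2\beta+2)}$. Hence (2) and the two theorems give the following result.

**Corollary 4.1** *Let $\beta\ge2$ and $q,q'\ge1$. Uniformly in $n\ge n_0$ and $N\ge N_0$,*
$$\mathcal R(n,N)\asymp n^{-\beta/(\beta+1)}+\big(nN^{2/q'}\big)^{-\beta/(\beta+2)}.$$
*Selection from lists of size $N_n$ can attain the minimax rate $n^{-\beta/(\beta+1)}$ on $\mathcal M$ if and only if $\liminf_n N_n\,n^{-q'/(2\beta+2)}>0$.*

We now describe the list and the rule that prove Theorem 4.1. Fix a prime $p$ with $p>2\lfloor\beta\rfloor$ and $p\ge2(q+3q')$. Set
$$N_0=p^q(72p^3)^{q'},\qquad M=(N/N_0)^{1/q'},$$
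$$m=\Big\lceil\min\big\{n^{1/(2\beta+2)},(nM^2)^{1/(2\beta+4)}\big\}\Big\rceil,\qquad \lambda=\frac1{pm},\qquad W=p\lceil m/M\rceil .$$

For $0\le i,j<pm$, the *site* $(i,j)$ is the small square $\lambda\big((i,j)+[0,\frac1{8W}]^2\big)$. Divide $D$ into $m^2$ square *blocks* of side $1/m$. Each block contains $p\times p$ sites.

Let $\mathcal E$ consist of the following sets of sites and of their transposes:
$$E(a,b,u,v)=\big\{(i,j):\operatorname{dist}(bj-ai-ui-v,\ p\mathbb Z)\le\tfrac34\big\}.\tag{4}$$
Here the parameters range over
$$(a,b)\in\{0,\dots,p-1\}^2\setminus\{(0,0)\},\qquad u\in\tfrac\lambda4\mathbb Z\cap[-\tfrac1W,\tfrac1W],\qquad v\in\tfrac14\mathbb Z\cap[0,p).$$

A *mask* $F$ is the union of the sites that remain after removing $q'$ members of $\mathcal E$ and $q$ classes of the form $\{i\equiv i_0 \bmod p\}$. Repetitions are allowed. On each block $B$, let $(P_{B,\iota})_\iota$ be a basis of the polynomials of degree at most $\lfloor\beta\rfloor$ that is orthonormal in $L^2(F\cap B)$. The list contains, for each mask, the estimate with kernel
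$$K_F(x,y)=\sum_B\mathbf 1_B(x)\,\mathbf 1_{F\cap B}(y)\sum_\iota P_{B,\iota}(x)P_{B,\iota}(y).\tag{5}$$

An observation is *flagged* if it equals another observation, or if it is one of three distinct collinear observations. The rule selects the first mask, in a fixed order, that contains no flagged observation. We shall see that such a mask exists almost surely.

## 5. Proofs

### 5.1. Proof of Theorem 3.1

We draw $\mu$ at random and show that any one linear estimate is accurate with probability at most $1/(4N)$. Two published inequalities are used.

The first is the Hanson–Wright inequality [10]. If the $\eta_i$ are independent, centred and bounded by $1$, and the matrix $G$ has Hilbert–Schmidt norm at most $g$, then
$$P\{|\eta^TG\eta-E\eta^TG\eta|>t\}\le2\exp\big(-c\min(t^2/g^2,\ t/g)\big).\tag{6}$$

The second is the fractional Poincaré–Sobolev inequality. For a square $Q$ and a smooth function $\rho$ with mean $\rho_Q$ on $Q$,
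$$\|\rho-\rho_Q\|_{L^4(Q)}^2\le C\iint_{Q\times Q}\frac{|\rho(x)-\rho(y)|^2}{|x-y|^3}\,dx\,dy .\tag{7}$$
On the unit square this follows from [2, Theorem 6.7] and Jensen's inequality, and both sides scale in the same way. The same double integral over $\mathbb R^2\times\mathbb R^2$ is a constant multiple of $\int|\zeta||\hat\rho(\zeta)|^2d\zeta$ [2, Proposition 3.4].

**Parameters.** In this subsection put
$$M=N^{1/q'},\qquad h=(nM^2)^{-1/(2\beta+4)} .$$
The assumption on $N$ gives
$$\sqrt n\,h^{\beta+2}=1/M,\qquad 1\le M\le1/h,\qquad n^{-1/(2\beta+2)}\le h\le n^{-1/(2\beta+4)}.$$
Let $w$ be the power of $2$ with $w\le hM^{1/(2\beta)}<2w$, and set
$$\tau=\frac1{4w},\qquad \varepsilon=\frac1{nw^{2\beta+2}},\qquad J=\lceil\varepsilon^{-1}\log^2n\rceil .$$
Substitution, together with $M\le1/h$ and $\beta\ge2$, gives
$$\frac{w^{\beta+1}}{h^\beta}\le hM^{\frac{\beta+1}{2\beta}}\le h^{1/4},\qquad
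\frac{\tau}{\sqrt n\,h^\beta}\le hM^{1-\frac1{2\beta}}\le h^{\frac1{2\beta}},\tag{8}$$
$$\frac{Mh^\beta}{\tau\varepsilon}\le4h^{\beta-1}M^{\frac3{2\beta}}\le4h^{1/4}.\tag{9}$$
Also $w\le h^{3/4}$ and $\varepsilon\le Ch$. For large $n$, therefore, $J\le2\varepsilon^{-1}\log^2n$, and $n/J$ exceeds a positive power of $n$.

Let $\gamma$ be the constant fixed below, let $\kappa\in(0,1]$ be a constant chosen at the end, and put
$$r=\gamma\sqrt\kappa\,h^\beta/25 .$$
The constants $C$ do not depend on $\kappa$. We call a quantity *negligible* if it is $O(n^{-a})$ for every $a$. Negligible terms and $o(1)$ terms may depend on $\kappa$, but they are uniform in $N$ and in the kernel.

**The random measure.** Fix a smooth function $e$, compactly supported in the interior of $D$, with $\int e=0$ and $\|e\|=1$. For a dyadic square $Q\subset D$ with lower left corner $x_Q$, put
$$e_Q(x)=s_Q^{-1}e\big((x-x_Q)/s_Q\big),\qquad \alpha_Q=\gamma s_Q^{\beta+1}.$$
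With independent uniform signs $\xi_Q$, define
$$f=\frac12+\sum_Q\xi_Q\alpha_Qe_Q .\tag{10}$$

We require $\gamma\|e\|_\infty\le1/8$, so that $1/4\le f\le3/4$. For any $s\le1$, the terms with $s_Q\le s$ have a sum bounded by $C\gamma s^\beta$. The sum of the other terms has derivatives of order $\lfloor\beta\rfloor+1$ bounded by $C\gamma s^{\beta-\lfloor\beta\rfloor-1}$. By Taylor's formula, $f\in\mathcal F$ if $\gamma$ is small enough.

Independently of the signs, draw $q'$ independent lines
$$\ell_k=\{x:\langle x-(\tfrac12,\tfrac12),\theta_k\rangle=t_k\},$$
with $\theta_k$ uniform on the unit circle and $t_k$ uniform on $[-\frac14,\frac14]$. Each chord $\ell_k\cap D$ has length between $\sqrt3/2$ and $\sqrt2$. On the $k$th chord draw independent uniform points $y_{k1},\dots,y_{kJ}$. With independent $U_{kj}$ uniform on $[0,1]$, set
$$\nu=\frac1{q'J\log n}\sum_{k,j}\big(U_{kj}\,\delta_{y_{kj}}+(1-U_{kj})\,\delta_\omega\big),\qquad \mu=f\,dx+\nu+\nu_0 .\tag{11}$$

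Here $\nu_0$ is any random measure of mass $\frac12-\frac1{\log n}$ carried by $\Gamma=\{\omega\}\cup\bigcup_k(\ell_k\cap D)$. Given the lines, it is independent of all the other variables. Our bounds are uniform in $\nu_0$. The atoms at the $y_{kj}$ will be replaced by continuous densities at the end. Until then, $P$ is the joint law of $\mu$ and the sample.

**Two kinds of kernels.** Fix a kernel $K$ with estimate $\hat f$. For a subspace $V\subset L^2(D)$ of dimension at most $q'$, let
$$F_V=\{y\in D:\operatorname{dist}(K(y),V)>\tau\}.$$
A dyadic square with $1/n\le s_Q\le w$ is *thin* for $V$ if
$$n\,s_Q^{2\beta}\,|F_V\cap Q|\le1,$$
and *thick* otherwise. We call $K$ *deficient* if, for some such $V$, there is a disjoint family $\mathcal P$ of thin squares with
$$\sum_{Q\in\mathcal P}s_Q^{2\beta+2}\ge\kappa h^{2\beta}.$$
This property depends only on $K$ and on the parameters, and not on the random measure.

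**Lemma 5.1** *If $K$ is deficient, then $P\{\|\hat f-f\|\le r\}$ is negligible.*

*Proof.* Take $V$ and $\mathcal P$ as in the definition, and write $F=F_V$. Condition on the lines, on $\nu+\nu_0$, and on the signs outside $\mathcal P$.

Let $\pi$ be the orthogonal projection onto $V^\perp$. Put $K'(y)=\pi K(y)$ for $y\notin F\cup\Gamma$ and $K'(y)=0$ otherwise, so that $\|K'(y)\|\le\tau$. Define
$$Tg=\int_D K'(y)g(y)\,dy,\qquad A=\pi-T,\qquad Z=\frac1n\sum_i(\pi K-K')(X_i).$$
Then $\pi(\hat f-f)=Z-Af+R$, where $R=n^{-1}\sum_iK'(X_i)-Tf$ is centred. The bounded differences inequality gives
$$P\{\|R\|>\tau/\sqrt n+t\}\le\exp(-nt^2/2\tau^2).$$
By (8), the probability that $\|R\|>r$ is negligible. It remains to treat the event
$$\Omega=\{\|Z-Af\|\le2r\}.$$

We may replace the sample by a Poisson process of intensity $n\mu$. Indeed, this process has exactly $n$ points with probability at least $1/(3\sqrt n)$, and conditioning on that event recovers the original model.

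The vector $Z$ depends only on the restriction $\Pi$ of the process to $F\cup\Gamma$. Given $\Pi$, draw an independent copy $(\xi'_Q)_{Q\in\mathcal P}$ of $(\xi_Q)_{Q\in\mathcal P}$ from its conditional law. Put
$$\eta_Q=(\xi_Q-\xi'_Q)/2,\qquad u=\sum_{Q\in\mathcal P}\eta_Q\alpha_Qe_Q .$$
If $\Omega$ holds for both families of signs, then $\|Au\|\le2r$. Jensen's inequality therefore gives
$$P(\Omega)^2\le E\big[P(\Omega\mid\Pi)^2\big]\le P\{\|Au\|\le2r\}.\tag{12}$$

The sign $\xi_Q$ affects $\Pi$ only on $(F\cap Q)\setminus\Gamma$. These sets are disjoint, so the $\eta_Q$ are independent. They are also symmetric.

Let $P_\pm$ be the laws of $\Pi$ on this set when $\xi_Q=\pm1$, and let $f_\pm\ge1/4$ be the corresponding densities. The Hellinger bound for Poisson processes and the thinness of $Q$ yield
$$\mathrm{TV}(P_+,P_-)^2\le n\int_{F\cap Q}\big(\sqrt{f_+}-\sqrt{f_-}\big)^2\le4\gamma^2\|e\|_\infty^2\,n s_Q^{2\beta}|F\cap Q|\le\frac1{16}.$$
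Consequently
$$E\eta_Q^2=\int\frac{dP_+\,dP_-}{dP_++dP_-}\ge\frac12\big(1-\mathrm{TV}(P_+,P_-)\big)\ge\frac14 .$$

The functions $e_Q$, $Q\in\mathcal P$, are orthonormal, and $\|Te_Q\|\le\tau\|e_Q\|_1\le\tau w=1/4$. Hence
$$\|Ae_Q\|\le\tfrac54,\qquad\langle Ae_Q,e_Q\rangle\ge\tfrac34-\|(1-\pi)e_Q\|^2,\qquad\sum_{\mathcal P}\|(1-\pi)e_Q\|^2\le q'.$$
Let $S=\sum_{\mathcal P}\alpha_Q^2\ge\gamma^2\kappa h^{2\beta}$ and $\alpha_*=\max_{\mathcal P}\alpha_Q$. By (8), $\alpha_*/\sqrt S\le\kappa^{-1/2}h^{1/4}$. For large $n$,
$$E\langle Au,u\rangle\ge\tfrac3{16}S-q'\alpha_*^2\ge S/6 .$$

By Bessel's inequality, the matrix with entries $\alpha_Q\alpha_{Q'}\langle Ae_Q,e_{Q'}\rangle$ has Hilbert–Schmidt norm at most $\frac54\alpha_*\sqrt S$. Thus (6) shows that $\langle Au,u\rangle\ge S/12$, except with negligible probability. Since $\|u\|\le\sqrt S$, this inequality implies $\|Au\|\ge\sqrt S/12>2r$. The lemma follows from (12). ∎

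**Lemma 5.2** *If $K$ is not deficient, then for every fixed $V$ of dimension at most $q'$,*
$$P\{y_{1j}\notin F_V\text{ for all }j\le J\}\le p_1,\qquad\text{where } p_1=\frac{C\sqrt\kappa+o(1)}M .$$

*Proof.* Write $F=F_V$. Start with the dyadic squares of side $w$, and discard the thin ones. Since $K$ is not deficient, their union $B$ satisfies
$$|B|\le\kappa h^{2\beta}/w^{2\beta}\le C\kappa/M .$$

Subdivide each remaining square as long as all four of its children are thick. A thick square has side larger than $n^{-1/(2\beta+2)}$, so the process stops before side $1/n$. It produces a partition $\mathcal Q$ of $D\setminus B$ into thick squares, each of which has a thin child. These children are disjoint, so
$$\sum_{\mathcal Q}s_Q^{2\beta+2}\le C\kappa h^{2\beta}.$$
We have $\sum_{\mathcal Q}s_Q^2\le1$ and $\frac12\le\frac{\beta+2}{2\beta}\le1$. Hölder's inequality therefore gives
$$\sum_{\mathcal Q}s_Q^{\beta+4}\le\Big(\sum_{\mathcal Q}s_Q^{2\beta+2}\Big)^{\frac{\beta+2}{2\beta}}\le C\sqrt\kappa\,h^{\beta+2}.\tag{13}$$

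For $Q\in\mathcal Q$ put
$$u_Q=\frac{|Q|}{|F\cap Q|}\mathbf 1_{F\cap Q}-\mathbf 1_Q,\qquad u=\sum_{\mathcal Q}u_Q .$$
Each $u_Q$ has integral zero. Thickness gives
$$\|u_Q\|_{4/3}^2\le4|Q|^2|F\cap Q|^{-1/2}\le4\sqrt n\,s_Q^{\beta+4},\qquad \mathbf 1_{D\setminus B}+u\le\varepsilon^{-1}\mathbf 1_F .\tag{14}$$

For a Schwartz function $\rho$, inequality (7), the disjointness of the squares and the Cauchy–Schwarz inequality give
$$\Big|\int u\rho\Big|\le\sum_{\mathcal Q}\|u_Q\|_{4/3}\|\rho-\rho_Q\|_{L^4(Q)}\le C\Big(\sum_{\mathcal Q}\|u_Q\|_{4/3}^2\Big)^{1/2}\Big(\int|\zeta||\hat\rho(\zeta)|^2d\zeta\Big)^{1/2}.$$
By duality, $\int|\hat u(\zeta)|^2|\zeta|^{-1}d\zeta\le C\sum\|u_Q\|_{4/3}^2$.

Consider the integral of $u$ over the line with normal $\theta$ and offset $t$. Its Fourier transform in $t$ is, up to a phase, the restriction of $\hat u$ to $\mathbb R\theta$. Plancherel's identity, polar coordinates, (13) and (14) now give
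$$E\Big(\int_{\ell_1}u\Big)^2\le C\int\frac{|\hat u(\zeta)|^2}{|\zeta|}\,d\zeta\le C\sqrt{\kappa n}\,h^{\beta+2}=\frac{C\sqrt\kappa}M .$$

The expected length of $\ell_1\cap B$ is at most $2|B|$. Hence, except with probability $C\sqrt\kappa/M$, this length and $|\int_{\ell_1}u|$ are both at most $1/4$. In that case (14) gives
$$\operatorname{length}(\ell_1\cap F)\ge\varepsilon\Big(\frac{\sqrt3}2-\frac12\Big)\ge\frac\varepsilon3 .$$
Each $y_{1j}$ then lies in $F$ with probability at least $\varepsilon/5$. All $J$ points miss $F$ with probability at most $\exp(-\frac15\log^2n)$, which is negligible. ∎

**Lemma 5.3** *If $K$ is not deficient, then*
$$P\{\|\hat f-f\|\le r\}\le\frac{(C\sqrt\kappa)^{q'}+o(1)}N .$$

*Proof.* Reveal the lines, together with their points $y_{kj}$, one at a time. Start with $V_1=\operatorname{span}K(\omega)$. Call $k$ *active* if some $y_{kj}$ belongs to $F_{V_k}$. In that case let $j(k)$ be the first such index, and put
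$$v_k=K(y_{k,j(k)})-K(\omega),\qquad V_{k+1}=V_k+\operatorname{span}v_k .$$
Otherwise put $V_{k+1}=V_k$. Since $\dim V_k\le k\le q'$, Lemma 5.2 shows that $k$ is inactive with conditional probability at most $p_1$, given the preceding steps.

Label each observation by its source in (11), which is $f$, $\nu_0$ or one of the pairs $(k,j)$. The label probabilities do not depend on the $U_{kj}$. Let $n_{kj}$ be the number of observations with label $(k,j)$, and let $b_{kj}$ be the number of these that fall at $y_{kj}$. By Chernoff's bound, except with negligible probability,
$$n_{kj}\ge n_*:=\frac n{2q'J\log n}\qquad\text{for all }k,j .$$

A binomial variable with a uniformly distributed success probability is uniform on its range. After the $U_{kj}$ are integrated out, the $b_{kj}$ are therefore conditionally independent and uniform on $\{0,\dots,n_{kj}\}$.

Condition on all remaining variables except the counts $b_k:=b_{k,j(k)}$ of the active lines. Then
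$$\hat f-f=z+\frac1n\sum_{k\text{ active}}b_kv_k$$
for a fixed vector $z$. Moreover $\operatorname{dist}(v_k,V_k)>\tau$, and $V_k$ contains all the earlier vectors $v_{k'}$.

Project onto $V_k^\perp$ for the last active $k$. The condition $\|\hat f-f\|\le r$ confines $b_k$ to an interval of length $2rn/\tau$ that does not depend on the earlier counts. Fix $b_k$ and repeat with the preceding active line. Each active line thus contributes a probability factor of at most
$$p_2=\frac{1+2rn/\tau}{n_*}\le\frac{Ch^\beta\log^3n}{\tau\varepsilon}=\frac{o(1)}M ,$$
where we used (8) and (9).

Successive conditioning gives $E\,p_2^{\#\{k\text{ active}\}}\le(p_1+p_2)^{q'}$. Since $M^{q'}=N$, the lemma follows. ∎

**End of the proof.** The number $N$ is at most a power of $n$. By Lemmas 5.1 and 5.3, we can choose $\kappa$ and then $n_0$ so that, for every list and every $n\ge n_0$,
$$P\big\{\min_H\|\hat f_H-f\|\le r\big\}\le\tfrac14 .$$

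Identify the two ends of each chord. Replace each $\delta_{y_{kj}}$ in (11) by a triangular probability density on its chord, centred at $y_{kj}$ and of half-width $\sigma$. Call the resulting measure $\nu^\sigma$. The new sample is obtained by shifting the observations concerned independently, by at most $\sigma$.

By Lusin's theorem, translation is continuous in measure for a Borel map from a chord to $L^2(D)$. The points $y_{kj}$ are uniform on their chords. Hence the change in each $\hat f_H$ tends to zero in probability as $\sigma\to0$, and its law does not involve $\nu_0$.

Choose $\sigma$, depending only on $n$ and the list, so that all these changes have norm at most $r/2$ with probability at least $7/8$. Under $\mu=f\,dx+\nu^\sigma+\nu_0$ we obtain
$$P\big\{\min_H\|\hat f_H-f\|>r/2\big\}\ge\tfrac58,\qquad (r/2)^2=c\,\big(nN^{2/q'}\big)^{-\beta/(\beta+2)}.\tag{15}$$

For i), take $\nu_0$ to be a multiple of $\delta_\omega$. Every realization of $\mu$ then belongs to $\mathcal M$, and by (15) one of them satisfies (3).

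For ii), choose $n_1<n_2<\cdots$ with $n_1\ge n_0$ and $\sum_i1/\log n_i\le1/2$. Use the same $f$ and the same lines for all $i$. Given the lines, draw the measures $\nu^\sigma$ corresponding to the $n_i$ independently. Add them to $f\,dx$ and place the remaining mass at $\omega$. The resulting densities on the lines are integrable.

At stage $i$, the other singular terms play the role of $\nu_0$, so (15) holds for every $n_i$. Let $g_i(\mu)$ be the $P_\mu$-probability of the event in (15) at stage $i$. Fatou's lemma, applied to $1-g_i$, gives $E\limsup_ig_i(\mu)\ge5/8$. Some realization of $\mu$ therefore has $g_i(\mu)\ge1/2$ for infinitely many $i$. ∎

### 5.2. Proof of Theorem 4.1

We return to the notation of Section 4.

**Size of the list.** Since $\lambda W\ge1/M$ and $M\ge1$,
$$\operatorname{card}\mathcal E\le8p^3\Big(1+\frac8{\lambda W}\Big)\le72p^3M .$$
There are therefore at most $p^q(72p^3M)^{q'}=N$ masks.

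**Lemma 5.4** *The sites met by any line are contained in one member of $\mathcal E$. Every member of $\mathcal E$ has at most $3p$ sites in each block.*

*Proof.* Use $\lambda$ as the unit of length. After exchanging the coordinates if necessary, the line has equation $x_2=\theta x_1+t$ with $|\theta|\le1$. If it meets the site $(i,j)$, then $|j-\theta i-t|\le1/(4W)$.

By Dirichlet's theorem there are coprime integers $a,b$ with $1\le b\le W$ and $|b\theta-a|\le1/W$. Multiplying the preceding inequality by $b$, we get
$$|bj-ai-(b\theta-a)i-bt|\le\tfrac14 .$$

Round $b\theta-a$ toward zero to a number $u\in\frac\lambda4\mathbb Z$. Since $i<1/\lambda$, this changes the left side by at most $1/4$. Choose $v\in\frac14\mathbb Z\cap[0,p)$ within $1/4$ of $bt$ modulo $p$. The site then satisfies the condition in (4). This condition depends only on the residues of $a$ and $b$ modulo $p$, and these are not both zero because $a$ and $b$ are coprime.

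Within one block, $ui+v$ varies by at most $p/W\le1$. Condition (4) thus leaves at most three possible residues for $bj-ai$ modulo $p$. Each residue occurs at exactly $p$ sites of the block. ∎

An atom belongs to at most one site, and so to at most one class $\{i\equiv i_0\bmod p\}$. Hence, for every $\mu\in\mathcal M$, some mask avoids all the atoms and all the lines. Also, every mask keeps at least $p^2-(q+3q')p\ge p^2/2$ sites in each block, so
$$|F\cap B|\ge\frac1{128\,m^2W^2}.$$

**Bounds on the kernels.** A nonzero polynomial of degree at most $\lfloor\beta\rfloor$ has at most $\lfloor\beta\rfloor p<p^2/2$ zeros on a $p\times p$ grid. Its sum of squares over any subset containing half of the grid is therefore a positive definite quadratic form.

There are finitely many such subsets, and translations by vectors of $[0,1]^2$ act on these polynomials with uniformly bounded inverses. Integrating over the position inside a site, we obtain for every such polynomial $P$
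$$\sup_B|P|^2\le\frac C{|F\cap B|}\int_{F\cap B}P^2 .$$
Hence $|K_F(x,y)|\le C/|F\cap B|$ on $B\times(F\cap B)$. It follows that
$$\sup_x\int|K_F(x,y)|\,dy\le C,\qquad\int\|K_F(y)\|^2dy\le Cm^2W^2,\qquad\sup_y\|K_F(y)\|\le CmW^2 .\tag{16}$$

The operator $T_Ff=\int K_F(y)f(y)\,dy$ reproduces polynomials of degree at most $\lfloor\beta\rfloor$ on each block. The first bound in (16) then gives, for every mask and every $f\in\mathcal F$,
$$\|T_Ff-f\|\le Cm^{-\beta}.\tag{17}$$

**Risk of the selected estimate.** Call an observation *regular* if it comes from $f\,dx$, and *singular* otherwise. Almost surely, no regular observation equals another observation or lies on a line through two other distinct observations.

The flagged observations are therefore singular, and they are determined by the singular observations alone. In particular, a mask without flagged observations exists. At most $q+2q'$ singular observations are unflagged. By (16), the singular observations contribute at most $CmW^2/n$ to the selected estimate, in norm.

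Put $I=\int f$. If $I=0$ there is no other contribution, so suppose that $I>0$. Condition on which observations are singular and on their values. This fixes the selected mask $F$ and the number $n'$ of regular observations. These observations remain independent with density $f/I$.

Their contribution $Y$ to the estimate has conditional mean $\frac{n'}{nI}T_Ff$ and conditional variance at most $\frac{n'}{n^2I}Cm^2W^2$. Moreover $\|T_Ff\|^2\le CIm^2W^2$ by the Cauchy–Schwarz inequality, and $E(\frac{n'}{nI}-1)^2\le\frac1{nI}$. Hence
$$E\|Y-T_Ff\|^2\le Cm^2W^2/n .$$
Together with (17), this bounds the risk by
$$C\Big[m^{-2\beta}+\frac{m^2W^2}n+\frac{m^2W^4}{n^2}\Big].$$

The choice of $m$ and $W$ gives
$$\frac{m^2W^2}n\le C\Big(\frac{m^2}n+\frac{m^4}{nM^2}\Big)\le Cm^{-2\beta}.$$
The third term in the risk bound is at most the square of the second. The risk is thus at most $Cm^{-2\beta}$, which is the bound of the theorem. ∎

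## 6. Example and application

The estimate of [12] equals an ordinary kernel estimate outside a set $\mathcal A$. On $\mathcal A$ it is the convolution of that estimate with a double window. The set $\mathcal A$ consists of strips known to contain the atoms, together with the lines. The lines have area zero, so they do not change the estimate as an element of $L^2(D)$. For each value of the five smoothing parameters, the estimate is therefore linear in the sense of Section 2.

Theorem 3.1 applies even though the strips are known, because its only atom has a prescribed position. Take $\beta=2$, the weight function $\mathbf 1_D$, and a parameter set of cardinality at most $n^a$ with $a<q'/6$. For each large $n$ there is $\mu\in\mathcal M$ under which, with probability at least $1/2$, every member of the list has integrated square error at least
$$c\,n^{-1/2-a/q'} .$$
This remains true if the windows, the kernels and the cross-validation criterion are replaced by any others.

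For example, with twelve lines the best rates are as follows.

| Size of the list | Best possible rate |
|---|---|
| a large constant | $n^{-1/2}$ |
| $n$ | $n^{-7/12}$ |
| $n^2$ or more | $n^{-2/3}$ |

The loss comes from the restriction to a short list. If the flagged observations are deleted and the kernel (5) is used with $F=D$ and $m\asymp n^{1/6}$, the calculation of Section 5.2 gives the rate $n^{-2/3}$ for every fixed $q$ and $q'$. An estimate can thus be as good as the best member of its list and still lose a power of $n$.

For integer $\beta\ge2$, one may prefer to bound the derivatives of order $\beta$ in place of the Zygmund condition. To do so, keep only the squares with $s_Q\ge1/n$ in (10) and divide $\gamma$ by $\log n$. These derivatives are then bounded. The proof is unchanged, because (8) and (9) have a power of $n$ to spare. The bound of Theorem 3.1 i) is divided by $\log^2n$, and its exponents stay the same.

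## 7. Conclusions

For $\beta\ge2$, $q,q'\ge1$ and $N\ge N_0$, we have found the exact order of the best error that selection among $N$ linear estimates can achieve uniformly in model (1). Each additional unknown line multiplies the size of the list needed for the minimax rate by a factor of order $n^{1/(2\beta+2)}$.

The lower bound uses densities on the lines that are continuous but not uniformly bounded. In its version for one fixed measure they are only integrable. We have not determined the rate when a common bound or a common modulus of continuity is imposed on them. For $\beta<2$, Theorem 4.1 remains valid, but we have not proved a matching lower bound.
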